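# Bandwidth selection from subsamples in nonparametric regression: extrapolated cross-validation and the smallest subsample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagged cross-validation selects a bandwidth on subsamples and multiplies it by a power of the sampling fraction. That power comes from smoothness assumptions which ordinary cross-validation does not need. This paper determines how many observations, $r$, are required to select an asymptotically MISE-optimal bandwidth for the Nadaraya–Watson estimator based on $n$ observations, when no smoothness is assumed. Let $D$ be $n$ times the optimal MISE. If $D$ is of order $n^\alpha$ and every kernel window has probability at least of order $n^{-\beta}$, with $0<\alpha\le\beta<1$, the critical exponent of $r$ is $\max(1-\alpha/2,\beta)$. At the classical one-dimensional rate it equals $9/10$. If the design is also arbitrary, optimal selection is possible if and only if $r\log n/n\to\infty$. In that case, for fixed $t=n/r$, the minimax relative excess MISE is $D^{-1/\max(t,2)}$ up to logarithmic factors. The upper bounds are attained by extrapolating cross-validation curves in the sample size. The lower bounds hold for all selectors.

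*Keywords:* bagging, cross-validation, Good–Toulmin estimator, minimax regret, Nadaraya–Watson, subsampling

## 1 Introduction

The accuracy of a kernel regression estimator depends on its bandwidth, and a standard aim is to find the value that minimizes the mean integrated squared error (MISE). Leave-one-out cross-validation achieves this without being told how fast the optimal bandwidth decreases (Härdle and Marron, 1985). A direct implementation, however, takes of order $n^2$ operations for each candidate.

This cost, together with the variability of the selector, has led to methods that apply cross-validation to subsamples. For density estimation, see Marron (1987), Hall and Robinson (2009), Wang and Lindsay (2015), Bhattacharya and Hart (2016) and Barreiro-Ures et al. (2021a). Our starting point is Barreiro-Ures et al. (2021b), who treat the Nadaraya–Watson estimator. They average bandwidths computed on subsamples of size $r$, multiply by $(r/n)^{1/5}$, and ask how $r$ should be chosen. Their analysis uses a linearized estimator and assumes eight derivatives of the regression function and of the design density.

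Rescaling gives up the adaptivity of cross-validation. For a straight line of nonzero slope and a uniform design, boundary bias makes the optimal bandwidth of order $n^{-1/4}$. For a regression function with jumps the order is $n^{-1/2}$, and rescaling with the power $1/5$ inflates the MISE by a factor of order $(n/r)^{3/10}$. Jumps are created, for instance, when an integer covariate is jittered to remove ties. It is therefore natural to ask whether a subsample can deliver the optimal bandwidth for the whole sample without smoothness assumptions, and how small it can be.

The present paper answers both questions. Let $D$ be $n$ times the optimal MISE, which acts as an effective number of parameters, and let $t=n/r$.

1. If the subsample puts polynomially many points in every kernel window, the minimax relative excess MISE is $t/\sqrt D$ up to logarithmic factors, as long as this is small. It is attained with $O(r^2)$ operations per candidate.
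2. If the windows are known to be well filled only in the full sample, no selector is uniformly optimal once $r$ is polynomially smaller than the reciprocal of their probability.
3. If nothing is assumed about the design, the minimax relative excess MISE for fixed $t$ is $D^{-1/\max(t,2)}$ up to logarithmic factors. Thus half of the sample gives the same exponent as all of it. For polynomially growing $D$, optimal selection is possible exactly when $t=o(\log n)$.

Distribution-free oracle inequalities for cross-validation compare the selected estimator with the best one at the training size (Györfi et al., 2002, Chapters 7 and 8; Conn and Li, 2019). They do not reach a larger sample size. The lower bounds of Hall and Marron (1991) concern density estimation with $r=n$. Dicker (2014) and Kong and Valiant (2018) estimate the risk of the best linear predictor from too few data to fit it, and a recent preprint (arXiv:2612.50236) forecasts accuracy at larger sample sizes from spectral summaries. Du et al. (2023) extrapolate cross-validation in the size of an ensemble.

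The closest ideas come from the prediction of unseen species. Good and Toulmin (1956) extrapolate to twice the sample size, and Orlitsky et al. (2016) reach a logarithmic multiple of it. Polyanskiy and Wu (2019) obtain the exponent $1/\max(t,2)$ for that problem by convex duality. Those results give additive errors for sums over disjoint cells. Here the windows overlap, the estimator has a random denominator, and a vanishing risk must be estimated with small relative error. Lemmas 3.1 and 3.2 deal with these three difficulties.

Section 2 sets out the model. Section 3 studies linear combinations of bagged cross-validation curves. Section 4 defines two selectors and bounds their excess MISE. Section 5 gives the lower bounds and the critical subsample sizes, and Section 6 concludes. All proofs are in the supplementary material that follows the references.

## 2 Regression model and relative excess MISE

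Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $Y=m(X)+\varepsilon$, $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X=x)=\sigma^2(x)$. The law $\mu$ of $X$ is arbitrary. Put $K_h(u)=K_0(\|u\|/h)$. The Nadaraya–Watson estimator based on a nonempty index set $S$ is

$$
\hat m_{S,h}(x)=\sum_{l\in S}W_l(x)Y_l,\qquad W_l(x)=\frac{K_h(x-X_l)}{\sum_{i\in S}K_h(x-X_i)}. \tag{1}
$$

Equal weights are used when the denominator vanishes. For $|S|=j$, define

$$
M_j(h)=E\int(\hat m_{S,h}-m)^2\,d\mu,\qquad V_j(h)=E\int\sum_{l\in S}W_l^2\,d\mu,\qquad \bar M_j=M_j+V_j. \tag{2}
$$

Let $\mathcal H$ be a finite set of bandwidths, and let $h_{n0}$ minimize the MISE $M_n$ over $\mathcal H$. We write

$$
D=nM_n(h_{n0}),\qquad \mathcal R(h)=\frac{M_n(h)}{M_n(h_{n0})}-1,\qquad \varrho=\min_{h\in\mathcal H}\ \operatorname*{ess\,inf}_{x\sim\mu}E\,K_h(x-X). \tag{3}
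$$

We call $\mathcal R$ the *regret* and $\varrho$ the *window probability*.

A selector $\hat h$ knows $n$ and $\mathcal H$ but sees only $r\le n$ observations. Bagging with $N$ subsamples of size $r'$ is such a selector, with $r=\min(n,Nr')$. Throughout,

$$
t=n/r,\qquad \tau=\max(t,2),\qquad \ell=\log n .
$$

## 3 Bagged cross-validation curves

The leave-one-out curve of a subsample $S$ is

$$
CV_S(h)=\frac1{|S|}\sum_{i\in S}\{\hat m_{S\setminus\{i\},h}(X_i)-Y_i\}^2 .
$$

Let $\overline{CV}_j$ be its average over all $S\subset\{1,\dots,r\}$ of size $j+1$. The expectation of $\overline{CV}_j(h)$ is $E\varepsilon^2+M_j(h)$. We consider criteria of the form

$$
T(h)=\sum_{j=1}^{r-1}c_j\,\overline{CV}_j(h), \tag{4}
$$

with coefficients of either sign. It is convenient to describe them through

$$
b_k=\sum_{j=1}^{r-1-k}c_j\binom{r-1-k}{j}\Big/\binom{r-1}{j},\qquad 0\le k\le r-2, \tag{5}
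$$

with $b_k=0$ for $k\ge r-1$. The number $b_k$ is the total weight of the training sets that avoid $k$ given observations. The system (5) is triangular, so any $b_0,\dots,b_{r-2}$ determine a unique criterion.

### 3.1 Asymptotic results

We use the following conditions.

- **A1.** $K_0:[0,\infty)\to[0,1]$ is nonincreasing and $K_0(0)=1$.
- **A2.** $|Y|\le1$.
- **A3.** $\sigma^2(x)\ge\sigma_0^2>0$ for $\mu$-almost every $x$.
- **A4.** $\mathcal H$ has at most $n^{a_0}$ elements, where $a_0>0$ is fixed.

The distribution may change with $n$. The letters $C,c$ denote positive constants that depend only on $d$, $\sigma_0$, $a_0$, and the number $\epsilon$ and function $\chi$ introduced below. Unless stated otherwise, $n$ is assumed to exceed such a constant. Under A2 we have $1/j\le\bar M_j\le5$ and $D\le4n$. Under A3 we have $\bar M_j\le(1+\sigma_0^{-2})M_j$.

The first lemma represents the MISE at all sample sizes through fixed positive measures, and bounds those measures by the risk at one sample size.

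**Lemma 3.1.** *Assume A1, A2 and $K_0>0$, and fix $h$. There are positive measures $\nu_0,\nu_1,\nu_2$ on $(0,1)$, each of mass at most $4$, such that for every $j\ge1$*

$$
V_j=j\int(1-u)^{j-1}d\nu_0,\qquad M_j=j\int(1-u)^{j-1}d\nu_1+j(j-1)\int(1-u)^{j-2}d\nu_2. \tag{6}
$$

*For all $n\ge2$ and $v>0$,*

$$
n(\nu_0+\nu_1)(0,v]\le C(1+nv)^2\bar M_n,\qquad n^2\nu_2(0,v]\le C(1+nv)^3\bar M_n. \tag{7}
$$

*Moreover, whether or not $K_0$ is positive,*

$$
\bar M_j\le C(n/j)\bar M_n,\qquad 2\le j\le n. \tag{8}
$$

The second lemma controls the fluctuations of (4). It depends on the $b_k$, which can be far smaller than the $c_j$. Write $\|Z\|_p=(E|Z|^p)^{1/p}$ and $s_r^2=r^{-1}\sum_{i\le r}\varepsilon_i^2$. The variable $s_r^2$ does not depend on $h$.

**Lemma 3.2.** *Assume A1 and A2. If $n^{1/3}\le r\le n$ and $|b_k|\le Ae^{-k/\ell}$ for all $k$, then for every $h$*

$$
\Big\|T(h)-b_0s_r^2-\sum_jc_jM_j(h)\Big\|_\ell\le CA\,\ell^{12}\sqrt{\bar M_r(h)/r}.
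$$

## 4 Extrapolated cross-validation bandwidths

The first selector is intended for well-filled windows:

- **A5.** $r\varrho\ge n^\epsilon$, where $\epsilon\in(0,1)$ is fixed.

Let $q=\lceil2/\epsilon\rceil$ and $j_i=\lfloor(r-1)/i\rfloor$ for $i=1,\dots,2q$. Let $CV_{(i)}$ be the average of $CV_S$ over $N\ge1$ subsets of $\{1,\dots,r\}$ of size $j_i+1$, chosen independently of the data and of $h$. Lagrange extrapolation in the reciprocal of the sample size gives

$$
T_L(h)=\sum_{i=1}^{2q}CV_{(i)}(h)\prod_{l\ne i}\frac{1/n-1/j_l}{1/j_i-1/j_l}. \tag{9}
$$

Let $\hat h_L$ minimize $T_L$ over $\mathcal H$. With $N=1$ it takes $O(r^2)$ operations per candidate.

The second selector needs no condition on the design. Including each observation in the training set with probability $p$ corresponds to $b_k=(1-p)^k$. The formal choice $p=t>1$ gives Good–Toulmin weights, which grow exponentially when $t>2$. We replace them by a smooth truncation.

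Let $L_k$ be the Laguerre polynomials. Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\theta\ge1$, let $T_\theta$ be the criterion (4) with

$$
b_k=\Big(1-\frac1\ell\Big)^k\int_0^\infty L_k(t'y)\,\chi(y-\theta)\,e^{-y}\,dy,\qquad t'=\frac{t\ell-1}{\ell-1},\qquad k\le r-2. \tag{10}
$$

These weights tend to $(1-t)^k$ as $\theta\to\infty$.

The truncation level is chosen in the manner of Lepski (1990). Put

$$
\Theta=\{i/\tau:\ i\in\mathbb N,\ \tau\le i\le2\ell\},\qquad D_\theta=\ell^{26}e^{\tau\theta},
$$

$$
\mathcal H_\theta=\Big\{h\in\mathcal H:\ T_\theta(h)\le\min_{\mathcal H}T_\theta+\theta^7e^{-\theta}D_\theta/n\Big\}.
$$

Let $\hat\theta$ be the least element of $\Theta$ for which $\bigcap_{\theta\in\Theta,\,\theta\ge\hat\theta}\mathcal H_\theta$ is nonempty. Let $\hat h_G$ be the smallest bandwidth in that intersection, or in $\mathcal H$ if $\Theta$ is empty. This rule involves no unknown quantity.

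### 4.1 Asymptotic results

**Theorem 4.1.** *Assume A1–A5 and $\ell^{12}t/\sqrt D\le c$. Then, with probability at least $1-1/n$,*

$$
\mathcal R(\hat h_L)\le C\,\ell^{12}\,\frac{n}{r\sqrt D}.
$$

For example, let $d=1$, let $K_0$ be positive near zero, and let the design density be bounded away from zero on an interval that supports it. Take $\min\mathcal H\ge n^{-0.89}$ and $r=\lceil n^{9/10}\ell^{13}\rceil$. Then $\hat h_L$ is asymptotically optimal for every regression function whose optimal MISE is at least of order $n^{-4/5}$. This includes the two examples in the introduction. The Beta$(3,3)$ design used by Barreiro-Ures et al. (2021b) is covered when $\min\mathcal H\ge n^{-0.29}$.

The next two results hold for every design.

**Lemma 4.1.** *Assume A1, A2 and A4, and let $1\le\theta\le2\ell/\tau$. With probability at least $1-n^{-2}$, for all $h\in\mathcal H$,*

$$
|T_\theta(h)-b_0s_r^2-M_n(h)|\le C\theta^6e^{-\theta}\{\bar M_n(h)+D_\theta/n\}.
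$$

**Theorem 4.2.** *Assume A1–A4 and put $\vartheta=\tau^{-1}\log(D/\ell^{26})$. If $\vartheta\ge C$, then, with probability at least $1-1/n$,*

$$
\mathcal R(\hat h_G)\le C\vartheta^7e^{-\vartheta}=C\vartheta^7\Big(\frac{\ell^{26}}{D}\Big)^{1/\max(t,2)}.
$$

## 5 The smallest subsample size

The lower bounds use one more condition. The Gaussian, Epanechnikov, biweight and triangular kernels satisfy it.

- **A6.** $K_0$ is continuous, log-concave and not constant.

**Theorem 5.1.** *Assume A1 and A6. Let $1\le r\le n$, and let $J$ be an integer with $C\le J\le n/\ell^3$. There is a two-point set $\mathcal H$ with the following property. For every selector $\hat h$ with values in $(0,\infty)$, possibly randomized, and for each case below, there is a distribution with $|Y|=1$, $\sigma^2\ge3/4$ and $J/3\le D\le6J$ under which the bound on the regret holds with probability at least $1/4$.*

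*(a) $\mathcal R(\hat h)\ge c\min(1,t/\sqrt J)$. The distribution has $\varrho\ge1/(8J)$.*

*(b) $\mathcal R(\hat h)\ge c$, provided that $\epsilon\in(0,1)$, $n^{\epsilon-1}\le\varrho_0\le1/J$ and $r\varrho_0\le n^{-\epsilon}$. The distribution has $\varrho\ge c\varrho_0$.*

*(c) $\mathcal R(\hat h)\ge c(1+\vartheta_J)^{-5}e^{-\vartheta_J}$, where $\vartheta_J=\tau^{-1}\log J$.*

The selector is not confined to $\mathcal H$. The bounds therefore also hold for the regret relative to the best bandwidth in $(0,\infty)$.

Fix $a_0$ and $\sigma_0^2\le3/4$. Let $\mathcal C_n(\alpha)$ consist of all distributions and sets $\mathcal H$ that satisfy A2–A4 and $n^\alpha/\ell\le D\le n^\alpha\ell$. Let $\mathcal C_n(\alpha,\beta)$ be the subclass with $\varrho\ge n^{-\beta}/\ell$. We say that a sequence $r=r_n\le n$ *suffices* for a class if some selectors satisfy $\sup\Pr\{\mathcal R(\hat h)>\eta\}\to0$ for every $\eta>0$, the supremum being over the class.

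**Corollary 5.1.** *Assume A1 and A6, and let $0<\alpha\le\beta<1$.*

*(i) Let $r=\lceil n^\rho\rceil$ with $0<\rho\le1$. Then $r$ suffices for $\mathcal C_n(\alpha,\beta)$ if $\rho>\max(1-\alpha/2,\beta)$, and does not suffice if $\rho<\max(1-\alpha/2,\beta)$.*

*(ii) A sequence $r$ suffices for $\mathcal C_n(\alpha)$ if and only if $r\log n/n\to\infty$.*

The usual rate for twice differentiable functions in $d$ dimensions corresponds to $\alpha=\beta=d/(d+4)$. The critical exponent is then $(d+8)/(2d+8)$ for $d\le8$, and $d/(d+4)$ for $d\ge8$. For no values of $\alpha$ and $\beta$ is it below $2/3$.

By comparison, the scheme of cost $O(n^{13/20})$ in Section 5 of Barreiro-Ures et al. (2021b) reads of order $n^{2/5}$ observations. No rule that reads so few can be uniformly optimal over any of these classes.

## 6 Discussion

Subsampling is compatible with the adaptivity of cross-validation, provided that the curves are extrapolated before they are minimized. The fraction of the data that is needed is polynomially small when the windows are well filled. It is only logarithmically small when the design is arbitrary.

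The results assume bounded responses and a finite candidate set. The powers of $\log n$ have not been optimized, and the finite-sample behavior of the selectors has not been studied. The gain from $\hat h_G$ is in the number of observations, and no claim is made about its running time. The least favorable designs in Theorem 5.1 are discrete, so the lower bounds apply to the stated classes and not to a fixed, known design. An extension to local linear estimators would require a substitute for Lemma 3.1, which relies on nonnegative weights.

---

# Supplementary material

## Theoretical results

Symbols introduced within a proof are local to it unless stated otherwise. We use five standard facts.

**F1.** Let $\Phi$ and $\Phi^{(j)}$ be bounded functions of independent variables $Z_1,\dots,Z_r$, where $\Phi^{(j)}$ does not depend on $Z_j$. For $p\ge2$,

$$
\|\Phi-E\Phi\|_p\le2p^{3/2}\Big\|\Big\{\sum_j(\Phi-\Phi^{(j)})^2\Big\}^{1/2}\Big\|_p .
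$$

Indeed, with $E_j=E(\cdot\mid Z_1,\dots,Z_j)$, the martingale differences of $\Phi$ are $(E_j-E_{j-1})(\Phi-\Phi^{(j)})$. Apply the square function inequality with constant $p-1$ (Burkholder, 1988). Then use $\|\sum_jE_jU_j\|_{p/2}\le(p/2)\|\sum_jU_j\|_{p/2}$ for $U_j\ge0$ (Garsia, 1973), and the same inequality with $E_{j-1}$.

**F2.** If the $\varepsilon_i$ are independent, centered and bounded by $2$, then for $p\ge2$

$$
\Big\|\sum_if_i\varepsilon_i+\sum_{i\ne j}a_{ij}\varepsilon_i\varepsilon_j\Big\|_p\le Cp\Big(\sum_if_i^2+\sum_{i\ne j}a_{ij}^2\Big)^{1/2}.
$$

This follows from the Hoeffding and Hanson–Wright inequalities (Rudelson and Vershynin, 2013).

**F3.** For every $x'$ and $a>0$, the set of $x$ for which the closed ball with center $x$ and radius $\|x-x'\|$ has $\mu$-measure at most $a$ has $\mu$-measure at most $C_da$ (Györfi et al., 2002, Lemma 6.2).

**F4.** Let $J_0$ be the Bessel function of order zero. For $y,\lambda\ge0$ and $p>0$, we have $|L_k(y)|\le e^{y/2}$ and

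$$
\sum_kL_k(y)\frac{\lambda^k}{k!}=e^\lambda J_0(2\sqrt{\lambda y}),\qquad
\int_0^\infty e^{-p\lambda}\frac{\lambda^k}{k!}J_0(2\sqrt{\lambda y})\,d\lambda=\frac{e^{-y/p}L_k(y/p)}{p^{k+1}}
$$

(Szegő, 1975, Chapters 5 and 7).

**F5.** In total variation, $\mathrm{TV}\{\mathrm{Bin}(j,u),\mathrm{Poi}(ju)\}\le u$ (Barbour and Hall, 1984). Also $\mathrm{TV}\{\mathrm{Poi}(a),\mathrm{Poi}(a')\}\le\min(|a-a'|,|\sqrt a-\sqrt{a'}|)$.

If $K_0$ is replaced by $(K_0+\eta)/(1+\eta)$ and $\eta\downarrow0$, the weights converge boundedly to those in (1). Our constants do not depend on the kernel. It is therefore enough to prove (8), Lemma 3.2 and the bias bound in Lemma 4.1 for $K_0>0$.

### Proof of Lemma 3.1

Fix $x$, and let $M_j^x,V_j^x$ be the expectations in (2) before integration with respect to $\mu$. It suffices to prove the result for these. Put $\kappa=K_h(x-X)$, $\zeta=Y-m(x)$, $g(y)=1-(1+y)e^{-y}$, and

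$$
u(s)=E(1-e^{-s\kappa}),\qquad G(s)=Eg(s\kappa)=u(s)-su'(s),\qquad B(s)=\frac{E(\kappa\zeta e^{-s\kappa})}{u'(s)}.
$$

The function $u$ is concave and increases strictly from $0$ to $1$. Moreover,

$$
G'=s|u''|,\qquad |B|\le2,\qquad |B'|\le\frac{4|u''|}{u'}=\frac{4G'}{su'}. \tag{S1}
$$

Let $\nu_0,\nu_1,\nu_2$ be the images under $u$ of the measures

$$
G'(s)\,ds,\qquad sE(\kappa^2\zeta^2e^{-s\kappa})\,ds,\qquad su'(s)^2B(s)^2\,ds .
$$

Apply $z^{-2}=\int_0^\infty se^{-sz}ds$ to the denominator in (1), expand the squared numerator, and use independence. This gives (6). We have $\nu_0(0,u(s)]=G(s)\le1$ and $\nu_1\le4\nu_0$. Since $su'\le u$, we also have $\nu_2(0,v]\le2v^2$.

Because $g(y)\ge y^2e^{-y}/2$, we have $sG'\le2G$. The derivative of $G/(u+G)^2$ has the sign of

$$
G'(u-G)-2Gu'=u'(sG'-2G),
$$

so this ratio is nonincreasing. Define $s_0$ by $u(s_0)=1/n$. By (6), $G(s_0)\le eV_n^x/n$. Since $0\le G\le u$, it follows that

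$$
G(s)\le\Xi\,u(s)^2\quad(s\ge s_0),\qquad \Xi=4enV_n^x. \tag{S2}
$$

This proves the first part of (7).

By (6), $\nu_2(0,1/n]\le CM_n^x/n^2$. Now let $v=u(s_1)\ge1/n$. If $\Xi v\ge1/4$, then $\nu_2(0,v]\le2v^2\le8\Xi v^3$, as required.

If $\Xi v<1/4$, then (S2) gives $su'\ge3u/4$ on $[s_0,s_1]$. Concavity gives $su'\ge3/(8n)$ on $[s_0/2,s_0]$. By (S1), (S2) and an integration by parts, the variation of $B$ on $[s_0/2,s_1]$ is at most

$$
CnG(s_0)+C\int_{s_0}^{s_1}\frac{dG}{u}\le C\Xi v .
$$

On the other hand, $\nu_2(0,1/n]\ge cn^{-2}\min_{[s_0/2,s_0]}B^2$, so this minimum is at most $CM_n^x$. Hence $B^2\le C(M_n^x+\Xi v)$ on $[s_0,s_1]$, and

$$
\nu_2(1/n,v]\le Cv^2(M_n^x+\Xi v).
$$

This completes the proof of (7). To obtain (8), bound the powers of $1-u$ in (6) by $Ce^{-ju}$ and integrate by parts using (7). ∎

### Proof of Lemma 3.2

We keep the functions $g$ and $u=u_x$ from the previous proof.

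*Step 1: an integral formula.* Fix $i$. For a function $\phi$ on subsets of $\{1,\dots,r\}\setminus\{i\}$, let

$$
\Lambda_i\phi=\sum_jc_j\binom{r-1}{j}^{-1}\sum_{|S|=j}\phi(S).
$$

For vectors indexed by $j\ne i$, define the bilinear form

$$
\Gamma_i(z,z')=\Lambda_i\Big[\sum_{j\in S}W_j(X_i)z_j\ \sum_{l\in S}W_l(X_i)z'_l\Big].
$$

In expressions carrying the index $i$, let $\zeta_j=Y_j-m(X_i)$ and $\kappa_j=K_h(X_i-X_j)$. Let $\mathbf 1$ be the vector of ones. Then

$$
r(T-b_0s_r^2)=\sum_i\Gamma_i(\zeta,\zeta)-2\sum_i\varepsilon_i\Gamma_i(\zeta,\mathbf 1). \tag{S3}
$$

The expectation of (S3) is $r\sum_jc_jM_j$.

Given the data and $s>0$, put $y_j=s\kappa_j$. Let $I$ contain each $j\ne i$ independently with probability $1-e^{-y_j}$, and let $E^*$ and $\Pr^*$ refer to $I$. Then

$$
W_jW_l=1\{j,l\in S\}\int_0^\infty y_jy_l\,{\Pr}^*(S\cap I=\emptyset)\,\frac{ds}s .
$$

Write $\nabla b_k=b_k-b_{k+1}$. By (5) and inclusion–exclusion, for $j,l\notin I$ the value of $\Lambda_i1\{j,l\in S,\ S\cap I=\emptyset\}$ is $\nabla^2b_{|I|}$ if $j\ne l$, and $\nabla b_{|I|}$ if $j=l$. Therefore

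$$
\Gamma_i(z,z')=\int_0^\infty E^*\Big[\nabla^2b_{|I|}\sum_{j\notin I}y_jz_j\sum_{l\notin I}y_lz'_l+\nabla b_{|I|+1}\sum_{j\notin I}y_j^2z_jz'_j\Big]\frac{ds}s. \tag{S4}
$$

*Step 2: truncation.* Let $v=100\ell^2/r$, and define $s_*(x)$ by $u_x(s_*(x))=v$. Put

$$
w(x,x')=1-\exp\{-s_*(x)K_h(x-x')\},\qquad w_{ij}=w(X_i,X_j)\ \ (i\ne j),\qquad w_{ii}=0 .
$$

Thus $\int w(x,x')\mu(dx')=v$. Let $\tilde\Gamma_i$ be (S4) with the integral restricted to $s\le s_*(X_i)$.

For larger $s$,

$$
E^*\big[1\{j,l\notin I\}e^{-|I|/\ell}\big]\le C\,{\Pr}^*(j,l\notin I)\exp\Big(-\frac1{2\ell}\sum_kw_{ik}\Big).
$$

Also $\int_0^\infty y_jy_l\Pr^*(j,l\notin I)\,ds/s\le1$. On vectors with entries bounded by $2$, the forms $\Gamma_i$ and $\tilde\Gamma_i$ therefore differ by at most $CAr^2\exp\{-\sum_kw_{ik}/(2\ell)\}$. Since $E\exp(-\sum_kw_{ik})\le e^{-(r-1)v/2}$, this bound has $L^{2\ell}$ norm at most $CAn^{-20}$. We may thus replace $\Gamma_i$ by $\tilde\Gamma_i$ in (S3).

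*Step 3: overlap of the windows.* By A1, the product of $w(x,x')$ and the measure of the ball in F3 is at most $v$. Hence $\mu\{x:w(x,x')>a\}\le Cv/a$, and $\int w(x,x')\mu(dx)\le Cv\ell$.

Let $H$ be the maximum of $1$ and of all row and column sums of $(w_{ij})$. Conditionally on one observation, each such sum $U$ has independent terms in $[0,1]$ and mean at most $C\ell^3$. So $Ee^U\le e^{C\ell^3}$, and a union bound gives

$$
\|H\|_{4\ell}\le C\ell^3. \tag{S5}
$$

By Schur's test, the operator norm of $(w_{ij})$ is at most $H$.

*Step 4: the quadratic term.* Define a seminorm by

$$
\mathcal N_i(z)^2=\int_0^{s_*(X_i)}\Big\{\Big(\sum_jy_je^{-y_j}z_j\Big)^2+\sum_jy_j^2e^{-y_j}z_j^2\Big\}\frac{ds}s .
$$

Note that $g(y)\le(1-e^{-y})^2\le2g(y)$. The Cauchy–Schwarz and triangle inequalities give

$$
|\tilde\Gamma_i(z,z')|\le6A\,\mathcal N_i(z)\mathcal N_i(z'),\qquad \mathcal N_i(z)\le\sqrt2\sum_jw_{ij}|z_j|. \tag{S6}
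$$

Let $\delta_i^2=\mathcal N_i(\zeta)^2+\sum_jw_{ij}^2$ and $\Delta=\sum_i\delta_i^2$. Then $w_{ij}\le\delta_i\le3H$. By (7), with $r$ in place of $n$,

$$
E\delta_i^2\le2r(\nu_0+\nu_1)(0,v]+r^2\nu_2(0,v]\le C\ell^6\bar M_r .
$$

Let $\Phi=\sum_i\tilde\Gamma_i(\zeta,\zeta)$. Define $\Phi^{(j)}$ and $\Delta^{(j)}$ by deleting the $j$th summand and setting $\kappa_j=0$ in the others. These do not depend on the $j$th observation.

Let $\zeta^{(j)}$ be $\zeta$ with its $j$th entry set to zero. By (S6), $\mathcal N_i(\zeta-\zeta^{(j)})\le3w_{ij}$. Replacing $\zeta$ by $\zeta^{(j)}$ therefore changes $\tilde\Gamma_i(\zeta,\zeta)$ by at most $CAw_{ij}\delta_i$.

After this replacement, $\kappa_j$ enters (S4) only through $|I|$, and $\Pr^*(j\in I)\le w_{ij}$ on the range of integration. Setting $\kappa_j=0$ thus causes a further change of at most $CAw_{ij}\delta_i^2$. Consequently,

$$
|\Phi-\Phi^{(j)}|\le CAH\Big(\delta_j+\sum_iw_{ij}\delta_i\Big),\qquad
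|\Delta-\Delta^{(j)}|\le C\Big(H\delta_j+\sum_iw_{ij}\delta_i\Big).
$$

The sums over $j$ of the squares of these bounds are at most $CA^2H^4\Delta$ and $CH^2\Delta$, respectively.

By F1, Hölder's inequality and (S5),

$$
\|\Delta\|_\ell\le E\Delta+C\ell^{9/2}\|\Delta\|_\ell^{1/2}.
$$

Since $r\bar M_r\ge1$, this gives $\|\Delta\|_\ell\le C\ell^9r\bar M_r$. A second application of F1 yields

$$
\|\Phi-E\Phi\|_\ell\le CA\ell^{3/2}\|H\|_{4\ell}^2\|\Delta\|_\ell^{1/2}\le CA\ell^{12}\sqrt{r\bar M_r}.
$$

*Step 5: the cross term.* Let $\mathbf X=(X_1,\dots,X_r)$. We can write $\tilde\Gamma_i(\zeta,\mathbf 1)=f_i+\sum_{j\ne i}a_{ij}\varepsilon_j$, with coefficients that depend only on $\mathbf X$. By (S6) and Jensen's inequality,

$$
|a_{ij}|\le CAHw_{ij},\qquad f_i^2\le CA^2H^2E(\delta_i^2\mid\mathbf X).
$$

The sum $\sum_i\varepsilon_i\tilde\Gamma_i(\zeta,\mathbf 1)$ has mean zero. By F2, applied conditionally on $\mathbf X$, its $L^\ell$ norm is at most

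$$
CA\ell\|H\|_{2\ell}\|\Delta\|_\ell^{1/2}\le CA\ell^{12}\sqrt{r\bar M_r}.
$$

Dividing (S3) by $r$ finishes the proof. ∎

### Proof of Theorem 4.1

We carry the expansion of the denominator used by Barreiro-Ures et al. (2021b) to order $q$. For fixed $x$ and a sample of size $j$, put $\kappa_l=K_h(x-X_l)$ and

$$
\hat e=\frac1{jE\kappa_1}\sum_{l\le j}\kappa_l,\qquad \hat a=\frac1{jE\kappa_1}\sum_{l\le j}\kappa_l\{Y_l-m(x)\}.
$$

Then $\hat a=(\hat m-m)\hat e$, also when $\hat e=0$. Hence

$$
\hat a\sum_{i=0}^{q-1}(1-\hat e)^i=(\hat m-m)\{1-(1-\hat e)^q\}.
$$

The square of the left side is a polynomial of degree $2q$ in two sample means. Its expectation is therefore a polynomial in $1/j$ of degree less than $2q$.

The variable $\hat e$ averages independent variables with mean $1$ and values in $[0,1/\varrho]$. Rosenthal's inequality gives $E|1-\hat e|^p\le C_p(j\varrho)^{-p/2}$ for $p\ge2$ and $j\varrho\ge1$. Since $|\hat m-m|\le2$, integration over $x$ produces a polynomial $P_h$ of degree less than $2q$ such that

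$$
|M_j(h)-P_h(1/j)|\le C(j\varrho)^{-q/2}\le C/n,\qquad j\ge r/(4q).
$$

The coefficients in (9) are bounded by $C$, and they reproduce $P_h(1/n)$ exactly.

The hypothesis and $D\le4n$ imply $r\ge\sqrt n$. So Lemma 3.2 applies to each subsample in (9), with $b=(1,0,0,\dots)$. By Minkowski's inequality and (8), there is a random variable $U$, not depending on $h$, such that

$$
\|T_L(h)-U-M_n(h)\|_\ell\le C\ell^{12}t\sqrt{\bar M_n(h)/n}\le C\ell^{12}tD^{-1/2}M_n(h).
$$

By Markov's inequality, a variable exceeds $e^{a_0+2}$ times its $L^\ell$ norm with probability at most $n^{-a_0-2}$. Thus, with probability at least $1-n^{-2}$, we have $|T_L-U-M_n|\le\eta M_n$ on $\mathcal H$, where $\eta=C\ell^{12}tD^{-1/2}\le1/2$. On this event $\mathcal R(\hat h_L)\le2\eta/(1-\eta)$. ∎

### Proof of Lemma 4.1

*Step 1: a bound for Hankel transforms.* Let $\varphi$ be smooth on $[0,\infty)$, with $\varphi$ and its derivatives decreasing exponentially. Put

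$$
\mathcal J\varphi(z)=\int_0^\infty J_0(2\sqrt{zy})\varphi(y)\,dy,\qquad \mathcal D\varphi=(y\varphi')'.
$$

As a function of $y$, $J_0(2\sqrt{zy})$ is an eigenfunction of $\mathcal D$ with eigenvalue $-z$. Integration by parts gives $(1+z)^4\mathcal J\varphi=\mathcal J\{(1-\mathcal D)^4\varphi\}$. The standard bound $|J_i(x)|\le(x/2)^i/i!$ gives $|\partial_z^iJ_0(2\sqrt{zy})|\le y^i$. Hence

$$
|(\mathcal J\varphi)^{(i)}(z)|\le\frac C{(1+z)^4}\sum_{k=0}^8\int_0^\infty(1+y)^{4+i}|\varphi^{(k)}(y)|\,dy,\qquad i=0,1,2. \tag{S7}
$$

We use this notation and bound again in the proof of Theorem 5.1.

*Step 2: the random error.* We have $t\le2\ell$ and $\theta(t'-t)\le4$. By F4, $|b_k|\le Ae^{-k/\ell}$ with $A=8\theta e^{\theta(\tau/2-1)}$. Use Lemma 3.2, (8) and Markov's inequality. With probability at least $1-n^{-2}$, for all $h\in\mathcal H$,

$$
\Big|T_\theta-b_0s_r^2-\sum_jc_jM_j\Big|\le CA\ell^{12}t\sqrt{\bar M_n/n}\le Ce^{-\theta}\sqrt{\bar M_nD_\theta/n}. \tag{S8}
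$$

The last inequality uses $t\theta\le2\ell$.

*Step 3: the bias under Poisson sampling.* Let $P(u)=\sum_jc_j(1-u)^j$. For a smooth function $Q$, put

$$
\mathcal MQ=-\int Q'\,d\nu_1+\int Q''\,d\nu_2 .
$$

By (6), $\sum_jc_jM_j=\mathcal MP$ and $M_n=\mathcal M\{(1-u)^n\}$. By (5), $P(u)=E\,b_{\mathrm{Bin}(r-1,u)}$.

Let $b_k^\infty$ be given by (10) for every $k\ge0$, and put $P_\infty(u)=E\,b^\infty_{\mathrm{Poi}(ru)}$. By F4,

$$
P_\infty(u)=e^{-nu}-\mathcal E(nu),\qquad \mathcal E(z)=e^{-\omega z}\,\mathcal J\varphi\big((1-\omega)z\big),
$$

where $\omega=1/(t\ell)$ and $\varphi(y)=\{1-\chi(y-\theta)\}e^{-y}$. By (S7), the first two derivatives of $\mathcal E$ are bounded by $C\theta^6e^{-\theta}(1+z)^{-4}$. Integration by parts and (7) give

$$
|\mathcal M(P_\infty-e^{-nu})|\le C\theta^6e^{-\theta}\int\frac{n\,d\nu_1+n^2\,d\nu_2}{(1+nu)^4}\le C\theta^6e^{-\theta}\bar M_n. \tag{S9}
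$$

*Step 4: fixed sample sizes.* For $i=1,2$,

$$
(-1)^iP^{(i)}=(r-1)\cdots(r-i)\,E\nabla^ib_{\mathrm{Bin}(r-1-i,u)},\qquad (-1)^iP_\infty^{(i)}=r^iE\nabla^ib^\infty_{\mathrm{Poi}(ru)}.
$$

Let $v=100\ell^2/r$ and $Q=P-P_\infty+e^{-nu}-(1-u)^n$. We have $\sup_k|b_k-b_k^\infty|\le Ae^{-(r-1)/\ell}$. Together with F5, this gives $|Q^{(i)}(u)|\le CAn^iv$ for $u\le v$. For $u>v$, the geometric decay of the weights gives $|Q^{(i)}(u)|\le CAn^{-20}$.

Since $nv\le200\ell^3$, (7) yields

$$
|\mathcal MQ|\le CAv(nv)^3\bar M_n+CAn^{-20}\le CA\ell^{12}\sqrt{\bar M_n/n}.
$$

This is absorbed by the bound in (S8). Adding (S8) and (S9) proves the lemma. ∎

### Proof of Theorem 4.2

Let $\theta_*=\lceil\tau\vartheta\rceil/\tau$. Then $\theta_*\in\Theta$, $\vartheta\le\theta_*\le\vartheta+1/2$, and $D\le D_{\theta_*}\le eD$.

Apply Lemma 4.1 to all $\theta\in\Theta$ and use A3. With probability at least $1-1/n$, each $T_\theta$ differs from $M_n$, apart from an additive term free of $h$, by at most $\eta_\theta(M_n+D_\theta/n)$ on $\mathcal H$. Here $\eta_\theta=C\theta^6e^{-\theta}$.

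If $\vartheta$ is large enough, then $\eta_\theta\le1/2$ and $4\eta_\theta\le\theta^7e^{-\theta}$ for all $\theta\ge\theta_*$. For these $\theta$,

$$
T_\theta(h_{n0})-\min_{\mathcal H}T_\theta\le2\eta_\theta(D+D_\theta)/n\le\theta^7e^{-\theta}D_\theta/n .
$$

Thus $h_{n0}\in\mathcal H_\theta$ for every $\theta\ge\theta_*$. It follows that $\hat\theta\le\theta_*$ and $\hat h_G\in\mathcal H_{\theta_*}$. Therefore

$$
(1-\eta_{\theta_*})\,nM_n(\hat h_G)\le(1+\eta_{\theta_*})D+(2\eta_{\theta_*}+\theta_*^7e^{-\theta_*})\,eD,
$$

which gives the result. ∎

### Proof of Theorem 5.1

It suffices to take $d=1$, since the design can be placed on a line. Condition A6 implies that $K_0$ tends to zero at infinity and is uniformly continuous.

*Step 1: a family of distributions.* Let $\lambda_0=n/(8J)\ge\ell^3/8$, and let $\gamma>0$ be small. The response takes the values $\pm1$. The design has the following atoms, for $j=1,\dots,J$.

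| Location | Probability | Value of $m$ |
|---|---|---|
| $0$ | $1/4$ | $a$ |
| $\gamma^3$ | $1/4$ | $-a$ |
| $j$ | $\lambda_j/n$ | $\xi_j$ |
| $j+\gamma$ | $\lambda_0/n$ | $-\xi_j$ |
| $-1$ | $3/8-\sum_{j\ge1}\lambda_j/n$ | $0$ |

We require $\sum_{j\ge1}\lambda_j\le n/8$, $J/2\le na^2/2\le5J$, and $|\xi_j|=\xi$ with $n\xi^2\le J$. We also require that either $\xi=0$ or all $\lambda_j=\lambda_0$. Then $EY=0$ and $\sigma^2\ge3/4$.

Let $N,N'$ be the counts, in $n$ draws, of two cells with probabilities $\lambda/n$ and $\lambda_0/n$. Put $\iota=1$ if $K_0>0$ everywhere, and $\iota=0$ otherwise. Define

$$
\psi_n(\lambda)=\lambda E(1/N;\,N\ge1),\qquad \phi_n(\lambda)=\psi_n(\lambda)+\iota\lambda E(1/N';\,N=0,\ N'\ge1).
$$

We have $0\le\psi_n\le2$, $0\le\phi_n\le3$ and $\phi_n(0)=0$. Both functions tend to $1$ as $\lambda\to\infty$, uniformly in $n$.

Let $M^-=n\inf_{h\le\gamma^2}M_n(h)$ and $M^+=n\inf_{h>\gamma^2}M_n(h)$. We claim that, if $\gamma$ is small enough in terms of $n$, $J$ and $K_0$, then

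$$
M^-=(1-\xi^2)\Big\{J\psi_n(\lambda_0)+\sum_{j=1}^J\phi_n(\lambda_j)\Big\}+O(1),\qquad
M^+=\frac{na^2}2+\frac{n\xi^2}4+O(1). \tag{S10}
$$

We also claim that these values are attained, up to $O(1)$, at $h=\gamma^4$ and $h=1/\gamma$, respectively. Taking $\mathcal H=\{\gamma^4,1/\gamma\}$ then gives $J/3\le D\le6J$.

Let $\Omega$ be the event that every atom of probability at least $\lambda_0/n$ is sampled. Then $\Pr(\Omega^c)\le n^{-2}$, so $\Omega^c$ contributes at most $4/n$ to $nM_n$. In the rest of this step, $o(1)$ refers to $\gamma\to0$ with $n$ and $J$ fixed. It is uniform in the parameters and in the stated range of $h$.

Suppose first that $h\le\gamma^2$. At a sampled atom $j$ or $j+\gamma$, the estimate is the mean response at that atom, up to $o(1)$. At an unsampled atom $j$ there are two cases.

- If $K_0>0$, log-concavity gives $K_0(cz)\le K_0(z)^c$ for $c\ge1$. Hence $K_0\{1/(2h)\}/K_0(\gamma/h)\le K_0(1/\gamma)\to0$. On $\Omega$, the estimate is then the mean response at $j+\gamma$, up to $o(1)$.
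- If $K_0$ has bounded support, the estimate is the overall sample mean. When $\xi=0$, these terms contribute at most $\sum_j\lambda_j/n\le1$ to $nM_n$. When $\xi\ne0$, they do not occur on $\Omega$.

The $J$ pairs therefore contribute the stated expression for $M^-$. The other three atoms contribute a nonnegative amount, which is $O(1)$ at $h=\gamma^4$.

Suppose next that $h>\gamma^2$. On $\Omega$, the estimates at $0$ and $\gamma^3$ differ by $o(1)$, by uniform continuity. These atoms thus contribute at least $na^2/2-O(1)$.

If $\xi\ne0$ and $h\ge\gamma^{1/2}$, the same argument shows that the pairs contribute at least $n\xi^2/4-O(1)$. If $\xi\ne0$ and $h<\gamma^{1/2}$, the estimates on the $j$th pair are, up to $o(1)$, weighted means of the $N_j$ responses in that pair. Their conditional variance is at least $3/(4N_j)-o(1)$. By the Cauchy–Schwarz inequality, $2\lambda_0E(1_\Omega/N_j)\ge\Pr(\Omega)^2$. So the pairs contribute at least $J/2\ge n\xi^2/4$.

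Finally, at $h=1/\gamma$ the estimate is the overall sample mean, up to $o(1)$. There $nM_n=na^2/2+n\xi^2/4+1+o(1)$. This proves the claims.

*Step 2: reduction to testing.* Suppose that two priors on this family are supported on $\{M^--M^+\ge\Delta\}$ and $\{M^--M^+\le-\Delta\}$, where $\Delta\ge C$. Suppose also that the resulting laws of $r$ observations are within $1/2$ in total variation. Under one of the priors, $\hat h$ falls on the worse side of $\gamma^2$ with probability at least $1/4$. Hence, for some distribution in the family,

$$
\Pr\{\mathcal R(\hat h)\ge\Delta/(12J)\}\ge1/4. \tag{S11}
$$

*Step 3: proof of (a).* We use the random-sign prior of nonparametric testing (Ingster and Suslina, 2003). Take all $\lambda_j=\lambda_0$, and put

$$
\xi_*^2=\min(\sqrt J/r,\ J/n),\qquad na^2/2=J\{\psi_n(\lambda_0)+\phi_n(\lambda_0)\}-n\xi_*^2/8 .
$$

Under the first prior all $\xi_j=0$. Under the second, $\xi_j=\xi_*e_j$ with independent fair signs $e_j$. By (S10), we may take $\Delta=n\xi_*^2/8-O(1)$, where $n\xi_*^2=\min(t\sqrt J,J)\ge\sqrt J$.

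With $e'$ an independent copy of $e$, the chi-square divergence is

$$
E\Big(1+\frac{\xi_*^2}{4J}\sum_je_je_j'\Big)^r-1\le\exp\Big(\frac{r^2\xi_*^4}{32J}\Big)-1\le e^{1/32}-1 .
$$

So (S11) applies. Every atom has probability at least $1/(8J)$, which gives the bound on $\varrho$.

*Step 4: priors on the design.* For (b) and (c), take $\xi=0$. Under prior $i\in\{0,1\}$, draw $\lambda_1,\dots,\lambda_J$ independently from a law $\pi_i$. Then condition on an event of probability at least $0.99$ on which

$$
\sum_j\lambda_j\le n/8,\qquad \Big|\sum_j\lambda_j-J\bar\lambda\Big|\le s,\qquad \Big|\sum_j\phi_n(\lambda_j)-J\bar\phi_i\Big|\le C\sqrt J. \tag{S12}
$$

The numbers $\bar\lambda\le\lambda_0$, $s$ and $\bar\phi_i\in[0,3]$ are specified below. Choose

$$
na^2/2=J\psi_n(\lambda_0)+J(\bar\phi_0+\bar\phi_1)/2 .
$$

By (S10), we may take $\Delta=J|\bar\phi_1-\bar\phi_0|/2-C\sqrt J$.

Let $Q_i$ be the mixture of $\mathrm{Poi}(\lambda/t)$ under $\pi_i$. The total variation distance between the two laws of the sample is at most

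$$
2\big\{4s\sqrt r/n+0.02+\mathrm{TV}(Q_0^J,Q_1^J)\big\}. \tag{S13}
$$

To see this, first take a $\mathrm{Poi}(r)$ number of observations, so that the counts are independent given the $\lambda_j$. Replace the mean count at $-1$ by $r(3/8-J\bar\lambda/n)$. By F5 this costs at most $2s\sqrt r/n$ under each prior. Removing the conditioning costs at most $0.01$ under each prior. After that, only the counts at $1,\dots,J$ have different laws. The factor $2$ accounts for a $\mathrm{Poi}(r)$ variable being at least $r$ with probability at least $1/2$.

*Step 5: proof of (b).* We match moments, as in support size estimation (Wu and Yang, 2019). Let $q=\lceil2/\epsilon\rceil$. For $0\le k\le q$, put mass $2^{1-q}\binom qk$ at $kn\varrho_0/(8q)$. Use the even $k$ for $\pi_0$ and the odd $k$ for $\pi_1$.

These laws have a common mean $\bar\lambda$. By Chebyshev's inequality, (S12) holds with the required probability for $s=C\sqrt J\,n\varrho_0$ and $\bar\phi_i=\int\phi_n\,d\pi_i$. Since $n\varrho_0\ge n^\epsilon$, we have $\bar\phi_1-\bar\phi_0\to2^{1-q}$. Thus $\Delta\ge cJ$.

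Up to sign, $Q_0-Q_1$ is $2^{1-q}$ times a $q$th difference of Poisson laws with step $r\varrho_0/(8q)$. The $q$th derivative of the Poisson law in its mean has $\ell_1$ norm at most $2^q$. Hence

$$
\mathrm{TV}(Q_0^J,Q_1^J)\le J(r\varrho_0)^q\le1/n .
$$

Also $s\sqrt r/n\le C\sqrt{r\varrho_0}\to0$, because $J\varrho_0\le1$. So (S13) is below $1/2$ and (S11) applies. Every atom of positive probability has probability at least $\varrho_0/(8q)$.

*Step 6: proof of (c).* The construction is related to the analytic lower bounds of Polyanskiy and Wu (2019) and Jana et al. (2020). Put $e_J=(1+\vartheta_J)^{-5}e^{-\vartheta_J}$. If $e_J\le C_2J^{-1/2}$, for a large constant $C_2$, the result follows from (a). We may therefore assume the opposite inequality, which implies $t>2$ and $\vartheta_J=(\log J)/t$.

Let

$$
\eta=1/\log J,\qquad p_0=\eta+1/t,\qquad \theta=16+p_0(\log J+4\log\log J).
$$

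Since $\log\log J\le\log(1+\vartheta_J)+\log t$, we have

$$
\theta\le\vartheta_J+2\log(1+\vartheta_J)+C,\qquad \theta\eta\le C. \tag{S14}
$$

The function $\varphi(y)=-\chi'(y-\theta-1)$ is a probability density on $[\theta,\theta+1]$. Put $f(\lambda)=e^{-\eta\lambda}\mathcal J\varphi(\lambda)$. By (S7), $\kappa|f(\lambda)|\le(1+\lambda)^{-4}$ with $\kappa=c\theta^{-4}\le1$. By F4, the Laplace transform of $f$ is

$$
\hat f(p)=\int\frac{e^{-y/(p+\eta)}}{p+\eta}\,\varphi(y)\,dy>0 .
$$

Define probability densities on $(0,\infty)$ by

$$
\pi_0(\lambda)=\frac\eta2e^{-\eta\lambda}+\frac32(1+\lambda)^{-4},\qquad \pi_1=\frac{\pi_0+\kappa f}{1+\kappa\hat f(0)} .
$$

Then $0\le\pi_1\le2\pi_0$, and both laws have second moment at most $C\log^2J$.

We first compare the Poisson mixtures. By F4,

$$
\Big|\int f(\lambda)e^{-\lambda/t}\frac{(\lambda/t)^k}{k!}\,d\lambda\Big|\le\frac{e^{-\theta/(2p_0)}}{t^kp_0^{k+1}},\qquad Q_0(k)\ge\frac{\eta}{2t^kp_0^{k+1}} .
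$$

The ratio of these bounds is at most $\omega=2/(\sqrt J\log J)$. Summation over $k$ gives $\hat f(0)\le\omega$, and hence $|Q_1/Q_0-1|\le2\omega$. The chi-square divergence between $Q_1^J$ and $Q_0^J$ is therefore at most $\exp(16/\log^2J)-1$.

Let $\bar\lambda\le\log J$ be the mean of $\pi_0$. The mean of $\pi_i$ is $t\sum_kkQ_i(k)$. So the two means differ by at most $2\omega\bar\lambda\le4/\sqrt J$.

Next we compare the risks. The Poisson versions of $\psi_n$ and $\phi_n$ are

$$
\psi(\lambda)=\lambda\int_0^1\frac{e^{-p\lambda}-e^{-\lambda}}{1-p}\,dp,\qquad \phi(\lambda)=\psi(\lambda)+F\lambda e^{-\lambda},
$$

where $F=\iota\psi(\lambda_0)/\lambda_0\le16/\ell^3$. Applying F5 to $N+N'$ gives $|\phi_n(\lambda)-\phi(\lambda)|\le C\lambda(\lambda+\lambda_0)/n$. The Markov and Chebyshev inequalities now show that (S12) holds with the required probability for $s=C\sqrt J\log J$ and $\bar\phi_i=\int\phi\pi_i$. Since $s\sqrt r/n\le C\ell^{-1/2}$, the bound (S13) is below $1/2$.

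It remains to bound $\bar\phi_1-\bar\phi_0$ from below. Fubini's theorem gives

$$
\int\phi f=\int_0^1\hat f''(p)\log\frac1{1-p}\,dp-F\hat f'(1).
$$

With $w=1/(p+\eta)$,

$$
\hat f'(p)=\int w^2(yw-1)e^{-yw}\varphi(y)\,dy,\qquad
\hat f''(p)=\int w^3\{(yw)^2-4yw+2\}e^{-yw}\varphi(y)\,dy .
$$

For $p\in[0,1]$ we have $yw\ge8$ on the support of $\varphi$, so $\hat f''>0$. For $p\in[1-1/\theta,1]$ we have $\theta/2\le yw\le\theta+3$, so $\hat f''(p)\ge c\theta^2e^{-\theta}$. By (S14), $0\le\hat f'(1)\le C\theta e^{-\theta}$. Since $F\to0$, it follows that $\int\phi f\ge c\theta e^{-\theta}$.

Using (S14) once more,

$$
\bar\phi_1-\bar\phi_0=\frac{\kappa\{\int\phi f-\hat f(0)\bar\phi_0\}}{1+\kappa\hat f(0)}\ge c\theta^{-3}e^{-\theta}-3\omega\ge ce_J-3J^{-1/2}.
$$

For $C_2$ large enough, this gives $\Delta\ge cJe_J$, and (S11) proves (c). ∎

### Proof of Corollary 5.1

In the lower bounds, take $J=\lfloor n^\alpha\rfloor$.

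(i) If $\rho>\max(1-\alpha/2,\beta)$, then A5 holds with $\epsilon=(\rho-\beta)/2$. Theorem 4.1 bounds the regret by $C\ell^{13}n^{1-\alpha/2-\rho}$, which tends to zero. If $\rho<1-\alpha/2$, use Theorem 5.1(a). If $\rho<\beta$, use Theorem 5.1(b) with $\varrho_0=n^{-\beta}$ and $\epsilon<\min(1-\beta,\beta-\rho)$. In both cases the distributions belong to $\mathcal C_n(\alpha,\beta)$ for large $n$, and the regret is bounded away from zero with probability at least $1/4$.

(ii) If $t=o(\ell)$, then $\vartheta\to\infty$ uniformly over $\mathcal C_n(\alpha)$, and Theorem 4.2 applies. Otherwise $\vartheta_J$ is bounded along a subsequence. Along that subsequence, Theorem 5.1(c) keeps the regret bounded away from zero with probability at least $1/4$. ∎
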